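\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\RR}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{On a Direct Proof of Absolute Stability for a Class of Switched Positive Systems with Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Aleksandrov and Mason on absolute stability and Lyapunov-Krasovskii functionals for switched positive systems with a constant delay. The hypotheses are theirs: a continuous, diagonal, sign-preserving nonlinearity, and a set of linear inequalities on the system matrices. The functional is constructed as before, but the Lyapunov-Krasovskii stability theorem is no longer needed. It is replaced by the observation that every solution has an integrable derivative, and therefore converges. The same argument covers several constant delays. Finally, for a fixed nonlinearity and a fixed single delay, we obtain a decay estimate that is independent of the switching signal.
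\end{abstract}

\bigskip

\section{Introduction}
\label{sec:intro}
Stability results for positive time-delay systems are often proved in two stages. A \emph{linear} Lyapunov-Krasovskii (L-K) functional is constructed, and a general theorem on functional differential equations then converts its existence into asymptotic stability. The first stage is mostly algebra; the analysis lies in the second. This note concerns a class of switched nonlinear systems for which the general theorem can be dispensed with. We begin by fixing notation and reviewing the earlier results.

For vectors in $\RR^n$, we write $v \geq w$ if $v_i \geq w_i$ for every $i$, and $v \gg w$ if all these inequalities are strict. Absolute values, maxima and minima of vectors are taken entry by entry, and $\|v\| = \sum_i |v_i|$. A square matrix is Metzler if it has no negative entry off the diagonal. The space $C([-\tau,0],\RR^n)$ carries the maximum norm, and $x_t$ is the segment $x_t(\theta) = x(t+\theta)$, $-\tau \leq \theta \leq 0$. The symbol $\partial^+$ stands for the upper right Dini derivative in $t$. A nonlinearity $f(x) = (f_1(x_1), \ldots, f_n(x_n))^T$ is \emph{admissible} if it is continuous and
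\begin{equation}\label{eq:sign}
x_i f_i(x_i) > 0 \quad \text{whenever } x_i \neq 0.
\end{equation}
Continuity then gives $f_i(0) = 0$.

Persidskii \cite{Persid} studied $\dot x = A f(x)$ with $A$ Metzler, using the Lyapunov function $\nu^T|x|$, where $\nu \gg 0$ and $A^T \nu \ll 0$. Haddad and Chellaboina \cite{Haddad} treated positive linear systems with delay by adding an integral term to a function of this kind. Switched systems of Persidskii type without delay were treated by Aleksandrov and Platonov \cite{AP}.

Switching and delay are both present in the system
\begin{equation}\label{eq:sys}
\dot x(t) = A^{(\sigma)} f(x(t)) + B^{(\sigma)} f(x(t-\tau)), \qquad t \geq 0,
\end{equation}
of Sun and Wang \cite{SunWang}. Here $A^{(1)}, \ldots, A^{(N)}$ are Metzler and $B^{(1)}, \ldots, B^{(N)}$ are nonnegative. The switching signal $\sigma = \sigma(t) \in \{1, \ldots, N\}$ is \emph{admissible}, that is, right continuous and piecewise constant with finitely many jumps in bounded time. The system is \emph{absolutely stable} if its zero solution is globally asymptotically stable for all admissible $f$ and $\sigma$ and all $\tau \geq 0$.

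Solutions start from a continuous initial function $x_0$ and are continued as far as possible; $\dot x$ denotes the right derivative. They exist locally by Peano's theorem and the method of steps, and are locally Lipschitz for $t \geq 0$. A bounded solution has a bounded derivative, so it can be continued past any finite time. Uniqueness is not assumed, and our statements apply to every solution.

The functionals of interest are
\begin{equation}\label{eq:V}
V(x_t) = \nu^T |x(t)| + \int_{t-\tau}^t \mu^T |f(x(z))| \, dz, \qquad \nu, \mu \gg 0.
\end{equation}
Each of them has the usual bounds $(\min_i \nu_i) \|x(t)\| \leq V(x_t) \leq \omega(\|x_t\|)$, where
$$
\omega(r) = \|\nu\| \, r + \tau \max_{\|y\| \leq r} \mu^T |f(y)|
$$
is continuous, increasing and zero at $r = 0$. Accordingly, $V$ is a \emph{common L-K functional} for (\ref{eq:sys}) when, for some $\beta > 0$, the solutions of all $N$ subsystems satisfy
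\begin{equation}\label{eq:LK}
\partial^+ V(x_t) \leq -\beta \|f(x(t))\|.
\end{equation}

Sun and Wang obtained absolute stability when some $\nu \gg 0$ satisfies $(A^{(s)} + \bar B)^T \nu \ll 0$ for all $s$, where $\bar B$ is the entrywise maximum of the $B^{(s)}$. Aleksandrov and Mason \cite{AM} showed that it suffices to have $(A^{(s)} + B^{(r)})^T \nu \ll 0$ for all $s$ and $r$. They establish (\ref{eq:LK}) and conclude stability from it. This last step rests on the L-K theorem \cite[Chapter 5]{Hale}, in a global form that allows a right-hand side discontinuous in time. Later papers (\cite{ZZH}, \cite{SonNgoc}, \cite{SonHong}) obtain exponential stability for related systems under further assumptions, such as sector bounds on $f$. Such results cannot cover the whole admissible class, as $\dot x = -x^3$ shows. The argument of \cite{AM} is the simplest earlier proof of the full theorem that we know.

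Our aim is to prove that theorem with no stability theorem, invariance principle or form of Barbalat's lemma. The point is that \emph{the quantity dissipated in (\ref{eq:LK}) is also the quantity that drives (\ref{eq:sys})}. Once $f(x(t))$ is integrable, so is $\dot x(t)$, and the trajectory has finite length. Deducing convergence from finite length is an established idea: see Burton \cite{Burton} for Volterra equations, and Bhat and Bernstein \cite{BB} for ordinary differential equations. Our contribution is to notice that it applies to (\ref{eq:sys}) with no additional hypothesis and no change of functional.

\section{Switched Nonlinear Systems with Constant Delays}
\label{sec:main}
We first prove Theorem 2.1 of \cite{AM}, and then give the changes needed for Theorem 2.2 of that paper, which allows more than one delay.

\subsection{A Single Delay}

\begin{theorem}[Aleksandrov and Mason]\label{thm:main}
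Let $A^{(s)}$ be Metzler and $B^{(s)}$ nonnegative for $1 \leq s \leq N$, and let $\nu \gg 0$ satisfy
\begin{equation}\label{eq:cond}
(A^{(s)} + B^{(r)})^T \nu \ll 0, \qquad s, r = 1, \ldots, N.
\end{equation}
Then (\ref{eq:sys}) is absolutely stable. Moreover, there is a vector $\mu \gg 0$, independent of $f$ and $\tau$, for which (\ref{eq:V}) is a common L-K functional.
\end{theorem}

\textbf{Proof:}
Put $a = \min_s \big(-(A^{(s)})^T \nu\big)$ and $b = \max_r (B^{(r)})^T \nu \geq 0$. Condition (\ref{eq:cond}) says that $a \gg b$, so $\mu = (a+b)/2 \gg 0$ and $d = (a-b)/2 \gg 0$.

Let $x$ be a solution and write $u(t) = |f(x(t))|$. We have $\partial^+ |x_i(t)| = \eta_i \dot x_i(t)$, where $\eta_i$ is the sign of $x_i(t)$, or the sign of $\dot x_i(t)$ if $x_i(t) = 0$. Since $\eta_i f_i(x_i(t)) = u_i(t)$, and the only coefficients in (\ref{eq:sys}) that can be negative lie on the diagonal of $A^{(\sigma)}$, we get $\partial^+ |x(t)| \leq A^{(\sigma)} u(t) + B^{(\sigma)} u(t-\tau)$. Hence
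$$
\partial^+ V(x_t) \leq (\mu - a)^T u(t) + (b - \mu)^T u(t-\tau) \leq -d^T u(t),
$$
which gives (\ref{eq:LK}). As $V(x_t)$ is locally Lipschitz in $t$, we may integrate to obtain
\begin{equation}\label{eq:key}
\nu^T |x(t)| + \int_0^t d^T u(z) \, dz \leq V(x_0) \leq \omega(\|x_0\|).
\end{equation}

The first term of (\ref{eq:key}) shows that $x$ is bounded, hence defined for all $t \geq 0$, and that the origin is stable. The second shows that $u$ is integrable on $[-\tau, \infty)$. By (\ref{eq:sys}), $\dot x$ is then integrable on $[0, \infty)$, so $x(t)$ has a limit $x^*$. The integrable function $u$ tends to $|f(x^*)|$, so $f(x^*) = 0$, and $x^* = 0$ by (\ref{eq:sign}). \hfill $\Box$

\medskip

\textbf{Remark:} Up to (\ref{eq:LK}), this is in substance the computation of \cite{AM}, with an explicit $\mu$ and with the derivative at $x_i = 0$ written out. The saving comes afterwards. Inequality (\ref{eq:LK}) bounds $\partial^+ V$ in terms of $x(t)$ only, while $V$ depends on the whole segment $x_t$. The standard proof of the L-K theorem must therefore exclude brief excursions from the origin. It selects a sequence of times at which the solution lies outside a small ball, uses a bound on the speed to surround them by disjoint intervals of a fixed length, and adds up the losses of $V$ on these intervals to reach a contradiction. For (\ref{eq:sys}), the integrability of $\dot x$ replaces that whole argument.

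\textbf{Remark:} The step that has been retained, placing $\mu$ between $b$ and $a$, is forced by the statement. Take $\tau > 0$, $f(x) = x$, and an initial function with $x(0) = p \gg 0$ and $x(-\tau) = q \geq 0$. Along the $s$th subsystem, at $t = 0$,
$$
\partial^+ V = \big((A^{(s)})^T \nu + \mu\big)^T p + \big((B^{(s)})^T \nu - \mu\big)^T q.
$$
As $p$, $q$ and $s$ are arbitrary, (\ref{eq:LK}) can hold only if $b \leq \mu \ll a$.

\textbf{Remark:} Strictness in (\ref{eq:sign}) was used only in the last words of the proof. Suppose that the continuous functions $f_i$ merely satisfy $x_i f_i(x_i) \geq 0$, as with a dead zone, and keep the other hypotheses. The same proof shows that the origin is stable and that every solution converges to a zero of $f$.

\begin{example}
Consider the matrices of Example 2.1 in \cite{AM}, namely $A^{(1)} = A^{(2)} = -2I$ and
$$
B^{(1)} = \begin{pmatrix} 1 & 1 \\ 1 & 0 \end{pmatrix}, \qquad
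B^{(2)} = \begin{pmatrix} 0 & 1 \\ 3 & 0 \end{pmatrix},
$$
with $\nu = (7,4)^T$. Here $a = (14, 8)^T$ and $b = (12, 7)^T$, so the proof yields $\mu = (13, 15/2)^T$ and $d = (1, 1/2)^T$. The absolute column sums are $2$ for the $A^{(s)}$ and at most $3$ for the $B^{(s)}$. Thus, for any admissible $f$ and $\sigma$ and any $\tau \geq 0$, the length of a trajectory is at most
$$
5 \int_0^\infty \|u(t)\| \, dt + 3 \int_{-\tau}^0 \|u(t)\| \, dt \leq \Big(10 + \frac{2}{5}\Big) V(x_0).
$$
\end{example}

\subsection{Several Delays}
Now let $\tau_1, \ldots, \tau_l \geq 0$ be constants, and consider
\begin{equation}\label{eq:mult}
\dot x(t) = A^{(\sigma)} f(x(t)) + \sum_{k=1}^l B_k^{(\sigma)} f(x(t - \tau_k)).
\end{equation}
The definitions of Section \ref{sec:intro} carry over, with segments of length $\max_k \tau_k$.

\begin{theorem}[Aleksandrov and Mason]\label{thm:mult}
Let every $A^{(s)}$ be Metzler and every $B_k^{(s)}$ nonnegative, and let $\nu \gg 0$ satisfy
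$$
\big(A^{(s)} + B_1^{(r_1)} + \cdots + B_l^{(r_l)}\big)^T \nu \ll 0, \qquad s, r_1, \ldots, r_l = 1, \ldots, N.
$$
Then (\ref{eq:mult}) is absolutely stable, and for suitable vectors $\mu^1, \ldots, \mu^l \gg 0$ it has the common L-K functional
$$
V(x_t) = \nu^T |x(t)| + \sum_{k=1}^l \int_{t-\tau_k}^t (\mu^k)^T |f(x(z))| \, dz.
$$
\end{theorem}

\textbf{Proof:}
Define $a$ and $u$ as before, and put $b^k = \max_r (B_k^{(r)})^T \nu \geq 0$. The hypothesis says that $d = (a - b^1 - \cdots - b^l)/(l+1) \gg 0$. With $\mu^k = b^k + d$, the same estimate of $\partial^+ |x_i|$ gives
$$
\partial^+ V(x_t) \leq \Big(\sum_{k=1}^l \mu^k - a\Big)^T u(t) + \sum_{k=1}^l (b^k - \mu^k)^T u(t - \tau_k) \leq -d^T u(t).
$$
Hence (\ref{eq:key}) holds, with $\sum_k \tau_k \mu^k$ in place of $\tau \mu$ in the definition of $\omega$. The final paragraph of the previous proof now applies to (\ref{eq:mult}). \hfill $\Box$

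\section{Uniform Decay Estimates}
\label{sec:unif}
The proof of Theorem \ref{thm:main} is complete as it stands. However, the L-K theorem would also show that convergence is uniform on bounded sets of initial functions. To see that nothing has been lost, we derive an explicit form of this property from (\ref{eq:key}). We bound a nonincreasing function by its average, a device familiar from results of Datko type \cite{Datko}.

\begin{theorem}\label{thm:unif}
Assume the hypotheses of Theorem \ref{thm:main}, and take $\mu$ and $d$ from its proof. Fix an admissible $f$, a delay $\tau \geq 0$ and numbers $0 < \varepsilon \leq R$, and set
$$
\gamma = 1 + \max_i \frac{\mu_i}{d_i}, \qquad
K = \max_{\varepsilon \leq \nu^T |y| \leq R} \frac{\nu^T |y|}{\mu^T |f(y)|}.
$$
Then, for every admissible $\sigma$, each solution of (\ref{eq:sys}) with $V(x_0) \leq R$ satisfies
\begin{equation}\label{eq:rate}
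\nu^T |x(t)| \leq V(x_t) \leq \varepsilon + \frac{(K + \tau) \gamma R}{t}, \qquad t > 0.
\end{equation}
\end{theorem}

\textbf{Proof:}
The constant $K$ is finite by (\ref{eq:sign}) and compactness. Write $g(t) = \mu^T |f(x(t))|$. From (\ref{eq:V}) and (\ref{eq:key}) we have $\int_{-\tau}^0 g \leq R$ and $\int_0^\infty g \leq (\gamma - 1) R$. For $z \geq 0$ we also have $\nu^T |x(z)| \leq R$, and therefore $\nu^T |x(z)| \leq \varepsilon + K g(z)$. Since $V(x_t)$ is nonincreasing,
\begin{align*}
t \, V(x_t) \leq \int_0^t V(x_z) \, dz
&\leq \varepsilon t + K \int_0^t g(z) \, dz + \int_{-\tau}^0 \int_0^t g(z + \theta) \, dz \, d\theta \\
&\leq \varepsilon t + (K + \tau) \gamma R.
\end{align*}
Division by $t$ gives (\ref{eq:rate}). \hfill $\Box$

\medskip

\textbf{Remark:} A time shift of an admissible signal is admissible. For fixed $f$ and $\tau$, the bounds (\ref{eq:key}) and (\ref{eq:rate}) therefore give global asymptotic stability that is uniform in the switching signal, in the initial time, and on bounded sets of initial functions.

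\section{Conclusions}
\label{sec:conc}
The criterion of Aleksandrov and Mason for switched positive systems with one or several constant delays has been proved under its original hypotheses, without the L-K stability theorem. The single inequality (\ref{eq:key}) gives continuation of solutions, stability and convergence. For one delay, it also gives a decay estimate that does not depend on the switching signal. The coupled, neutral and discrete-time systems that appear in the later sections of \cite{AM} have not been considered here.

\end{document}
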